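# A Midpoint Form of Minty's Theorem Characterizes UMD Spaces

Claude

*Autonomous unpublished manuscript*

A real Banach space $X$ is shown to be a UMD space if and only if there is one gauge, comparable to the norm on the pairs $(x,v)\in X\times X^*$ with $\langle v,x\rangle\geqslant 0$, for which every maximal monotone graph has midpoints. In a UMD space, any two points of such a graph are joined within the graph by an arc whose length is comparable to their distance, and this arc is stable under graph convergence.

&nbsp;

Let $X\neq\{0\}$ be a real Banach space and $Z:=X\times X^*$. For $z=(x,v)$ and $z'=(x',v')$ we write

$$\|z\|^2:=\|x\|^2+\|v\|_*^2,\qquad q(z):=\langle v,x\rangle,\qquad [z,z']:=\langle v,x'\rangle+\langle v',x\rangle .$$

A set $G\subset Z$ is monotone if $q(z-z')\geqslant0$ for all $z,z'\in G$. The basic maximal monotone sets are the graphs of the subdifferentials $\partial f$, where $f$ belongs to the class $\Gamma_0(X)$ of proper lower semicontinuous convex functions.

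When $X$ is a Hilbert space, Minty's theorem [11] says that $(x,v)\mapsto x+v$ maps every maximal monotone set $G$ onto $X$. The gauge $\psi(x,v):=\|x+v\|$ is comparable to the norm on the cone $\{q\geqslant0\}$, and any $z_0,z_1\in G$ have a midpoint in $G$, in the sense that

$$\psi(z-z_0)^2+\psi(z_1-z)^2\leqslant\tfrac12\,\psi(z_1-z_0)^2\qquad\text{for some } z\in G. \tag{1}$$

In particular, $z_0$ and $z_1$ are joined in $G$ by a short arc, however irregular the operator may be.

The isometries for the Legendre–Fenchel transform found by Attouch and Wets in [2] belong mostly to this Hilbertian setting. To reach reflexive spaces, they introduced in [3] the approximates

$$f^{\#}(x,v):=\inf_{\xi\in X}\,[\,f(x+\xi)+k(\xi)-\langle v,\xi\rangle\,],\qquad k=\frac1{p\lambda}\|\cdot\|^p, \tag{2}$$

and matched the approximate of $f$ with kernel $k$ against the approximate of $f^*$ with kernel $k^*$. This restores the duality for function values, but it leaves open what becomes of the metric structure of the graph. The estimates available for resolvents in Banach spaces are of Hölder type (see, e.g., [8]), and a Hölder image of a segment may have infinite length. The connectedness theorems for subdifferentials of Veselý [14] and De Bernardi [5] are topological. We know of no earlier result that provides arcs of finite length in all subdifferential graphs of a space not isomorphic to a Hilbert space.

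We prove that a gauge with property (1) exists exactly when $X$ has the unconditionality property for martingale differences, UMD (Theorem 5). This covers the Lebesgue spaces, Sobolev spaces and Schatten classes of exponent $1<p<\infty$. It excludes some spaces that are both uniformly convex and uniformly smooth. In UMD spaces we obtain short arcs that are stable under convergence for the distances of [3] (Theorem 7 and Corollary 8). In finite dimensions, if stability is not required, there are arcs of length at most $(1+\sqrt2)\|z_1-z_0\|$, whatever the norm (Theorem 9). The method in UMD spaces is to keep the conjugate pair $k,k^*$ in (2), but to let it depend on the direction of the chord that is being bisected.

Recall that $X$ is a *UMD space*, with constant $\beta\geqslant1$, if

$$\Big\|\sum_j\theta_jd_j\Big\|_2\leqslant\beta\,\Big\|\sum_jd_j\Big\|_2$$

for all finite martingale difference sequences $(d_j)$ in $L^2(X)$ and all $\theta_j=\pm1$. By averaging, one may also take $\theta_j\in\{0,1\}$. The first difference may be a constant, as one sees on multiplying the sequence by an independent sign. We use two standard facts [9, Chap. 4]. First, it suffices to check the inequality on dyadic martingales, with the same constant. Second, UMD spaces are superreflexive. Hence $X$ and $Z$ then have equivalent norms that are both uniformly convex and uniformly smooth [6, Chap. IV].

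For $F:Z\to\mathbb R$, let

$$F^\circ(z):=\sup_{w\in Z}\,\{[w,z]-F(w)\},\qquad \Delta F(z;\zeta):=\tfrac12F(z+\zeta)+\tfrac12F(z-\zeta)-F(z).$$

Note that $(c\|\cdot\|^2)^\circ=\|\cdot\|^2/4c$ for $c>0$, and that $\Delta q(z;\zeta)=q(\zeta)$. When $V$ is the square of an equivalent norm on $Z$, its partial second differences

$$a_z(\xi):=\Delta V(z;(\xi,0)),\qquad b_z(\eta):=\Delta V(z;(0,\eta))$$

are nonnegative, even, continuous convex functions on $X$ and $X^*$. The condition that takes the place of the inner product is

$$b_z\leqslant a_z^*\qquad\text{for all } z\in Z. \tag{3}$$

In a Hilbert space it holds with equality for $V=\frac12\|\cdot\|^2$.

We obtain $V$ as the conjugate of a Bellman function, in the tradition of Pisier [13], Burkholder [4], and Nazarov and Treil [12]. The closest earlier result is that of Kalton, Konyagin, and Veselý [10]. Applied to $q$, it says that $X$ is UMD if and only if $q$ is a difference of two continuous convex functions. The splitting of a Hessian bound into two reciprocal terms occurs, for quadratic forms, in [7]. Here a second sequence of signs is what separates the two variables.

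**PROPOSITION 1.** *Suppose $X$ is a UMD space with constant $\beta$. Then there is an equivalent norm on $Z$ whose square $V$ satisfies (3) and*

$$\frac{\|z\|^2}{4\beta^2}\leqslant V(z)\leqslant\frac{\|z\|^2}{2\beta^2}.$$

*Proof.* Let $\sigma_j,\varepsilon_j$, $j\geqslant1$, be independent symmetric signs, and let $\chi_j^\pm:=(1\pm\sigma_j)/2$. A *walk* is a finite sum

$$M=\sum_j\big(\sigma_j\omega_j^0+\chi_j^+\varepsilon_j\omega_j^++\chi_j^-\varepsilon_j\omega_j^-\big), \tag{4}$$

where $\omega_j^0$ and $\omega_j^\pm=(y_j^\pm,u_j^\pm)$ are $Z$-valued functions of the signs of index less than $j$. Its *gain* is

$$g(M):=\tfrac12\sum_j\mathbb E\langle u_j^+,y_j^-\rangle .$$

Given $w\in Z$, write $w+M=(Y,U)$ and put $A^\pm:=\sum_j\chi_j^\pm\varepsilon_jy_j^-$. The terms in (4) are martingale differences when $\sigma_j$, $\chi_j^+\varepsilon_j$, $\chi_j^-\varepsilon_j$ are revealed in this order. Hence $\|A^-\|_2\leqslant\beta\|Y\|_2$. The terms of

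$$A^\pm=\sum_j\big(\tfrac12\varepsilon_jy_j^-\pm\tfrac12\sigma_j\varepsilon_jy_j^-\big)$$

are martingale differences when $\varepsilon_j$ is revealed before $\sigma_j$. Hence $\|A^+\|_2\leqslant\beta\|A^-\|_2$. By orthogonality, $\mathbb E\langle U,A^+\rangle=g(M)$, and therefore

$$g(M)\leqslant\beta^2\|U\|_2\|Y\|_2\leqslant\tfrac12\beta^2\,\mathbb E\|w+M\|^2 .$$

It follows, with Jensen's inequality, that

$$B(w):=\inf_M\,\{\beta^2\,\mathbb E\|w+M\|^2-g(M)\}$$

lies between $\frac12\beta^2\|w\|^2$ and $\beta^2\|w\|^2$. Also $B(tw)=t^2B(w)$ for all real $t$. Thus $V:=B^\circ$ is convex, even, homogeneous of degree two, and obeys the stated bounds. In particular it is the square of a norm.

Let $w^\pm$ and $\omega^\pm=(y^\pm,u^\pm)$ be points of $Z$, and let $\bar w:=(w^++w^-)/2$. Starting from $\bar w$, make one step with parameters $\omega^0=(w^+-w^-)/2$ and $\omega^\pm$. Continue from each of the four points reached with an almost optimal walk. This gives

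$$B(\bar w)+\tfrac12\langle u^+,y^-\rangle\leqslant\tfrac14\sum_{\sigma,\varepsilon=\pm}B(w^\sigma+\varepsilon\omega^\sigma). \tag{5}$$

Now fix $z$ and define the nonnegative function

$$m(\omega):=V(z)+\inf_w\,\{\tfrac12B(w+\omega)+\tfrac12B(w-\omega)-[w,z]\}.$$

Since $[w,z]+[\omega,\zeta]=\frac12[w+\omega,z+\zeta]+\frac12[w-\omega,z-\zeta]$, we have $m^\circ=\Delta V(z;\cdot)$. Since $B(\bar w)+V(z)\geqslant[\bar w,z]$, inequality (5) yields

$$m(\omega^+)+m(\omega^-)\geqslant\langle u^+,y^-\rangle .$$

Consequently, for all $\xi\in X$ and $u'\in X^*$,

$$a_z(\xi)=\sup_{y,u}\,\{\langle u,\xi\rangle-m(y,u)\}\leqslant m(\xi,u').$$

In turn,

$$b_z(\eta)=\sup_{y,u}\,\{\langle\eta,y\rangle-m(y,u)\}\leqslant\sup_y\,\{\langle\eta,y\rangle-a_z(y)\}=a_z^*(\eta).\qquad ∎$$

The kernels that we need are

$$k_z(\xi):=\tfrac14a_z(2\xi),\qquad\text{with conjugates}\qquad k_z^*(\eta)=\tfrac14a_z^*(2\eta).$$

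**PROPOSITION 2.** *Suppose $X$ is reflexive, $V$ is the square of an equivalent norm on $Z$ that satisfies (3), and $z\in Z$.*

(i) *If $T\subset Z$ is maximal monotone and $k\geqslant k_z$ is a continuous convex function on $X$, there exists $(\xi,\eta)\in T$ with $-\eta\in\partial k(\xi)$.*

(ii) *If $\zeta=(\xi,\eta)$ and $-\eta\in\partial k_z(\xi)$, then $\Delta V(z;\zeta)\leqslant-2q(\zeta)$.*

*Proof.* We rely on two classical theorems for reflexive spaces [15, Chap. 32]. The sum of two maximal monotone operators, one of them everywhere defined, is maximal monotone. A maximal monotone operator with locally bounded inverse is onto.

Since $V$ is convex and even, $k(\xi)\geqslant V(\xi,0)-V(z)/4$, so $k$ grows at least quadratically. Fix $(\xi_0,\eta_0)\in T$. If $u\in(T+\partial k)(\xi)$, then

$$\langle u-\eta_0,\xi-\xi_0\rangle\geqslant k(\xi)-k(\xi_0).$$

Thus $(T+\partial k)^{-1}$ is bounded on bounded sets, and (i) follows.

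The convexity of $\Delta V(z;\cdot)$ and (3) give

$$\Delta V(z;\zeta)\leqslant\tfrac12a_z(2\xi)+\tfrac12b_z(2\eta)\leqslant2\,\{k_z(\xi)+k_z^*(\eta)\}.$$

Because $k_z^*$ is even, the last expression equals $-2q(\zeta)$ when $-\eta\in\partial k_z(\xi)$. ∎

If $T=\operatorname{gph}\partial f-(x,v)$ and $k$ is even, the vectors $\xi$ and $\eta$ in (i) are minimizers in the approximates (2) of $f$ and of $f^*$, with kernels $k$ and $k^*$.

For the converse implications we use the following criterion. It is essentially one half of the theorem in [10], and we include the short proof.

**PROPOSITION 3.** *Suppose $H:Z\to\mathbb R$ satisfies $0\leqslant H\leqslant C\|\cdot\|^2$ and*

$$\Delta H(w;\omega)\geqslant\max\{0,-q(\omega)\}\qquad\text{for all } w,\omega\in Z.$$

*Then $X$ is a UMD space with constant $1+4C$.*

*Proof.* Let $Y=\sum\varepsilon_jy_j$ and $U=u_0+\sum\varepsilon_ju_j$ be finite dyadic martingales in $X$ and $X^*$, with $\|Y\|_2=\|U\|_2=1$. Telescoping the expectations of $H$ along the pair gives

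$$\sum_j\mathbb E\max\{0,-\langle u_j,y_j\rangle\}\leqslant\mathbb EH(Y,U)\leqslant2C.$$

Also $\sum\mathbb E\langle u_j,y_j\rangle=\mathbb E\langle U,Y\rangle\leqslant1$. Hence, for any signs $\theta_j$,

$$\mathbb E\Big\langle U,\sum_j\theta_j\varepsilon_jy_j\Big\rangle\leqslant\sum_j\mathbb E|\langle u_j,y_j\rangle|\leqslant1+4C.$$

It remains to take the supremum over $U$. ∎

**DEFINITION 4.** A *Minty gauge* for $X$ is a positively homogeneous function $\psi$ on the cone $\{q\geqslant0\}$ such that

$$c\|z\|\leqslant\psi(z)\leqslant C\|z\|$$

on this cone for some $c,C>0$, and such that (1) holds for every maximal monotone $G\subset Z$ and all $z_0,z_1\in G$. No convexity or continuity is required of $\psi$.

**THEOREM 5.** *For a real Banach space $X$, the following are equivalent:*

(a) *$X$ is a UMD space;*

(b) *$Z$ has an equivalent norm whose square satisfies (3);*

(c) *$X$ has a Minty gauge.*

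*Proof.* That (a) implies (b) is Proposition 1.

(b) ⇒ (a). Let $H:=V^\circ$ and $\omega=(y,u)$. For all $z,\zeta\in Z$,

$$\tfrac12H(w+\omega)+\tfrac12H(w-\omega)\geqslant[w,z]-V(z)+\{[\omega,\zeta]-\Delta V(z;\zeta)\}.$$

The supremum of the term in braces over $\zeta=(\xi,0)$ is $a_z^*(u)$. By (3), its supremum over $\zeta=(0,\eta)$ is at least $a_z(y)$. As $a_z$ is even, these two numbers add up to at least $|q(\omega)|$. Taking the supremum over $z$, we get $\Delta H(w;\omega)\geqslant\frac12|q(\omega)|$, and Proposition 3 applies to $2H$.

(a) ⇒ (c). Take $V$ from Proposition 1, and let $\psi:=(V+2q)^{1/2}$ on $\{q\geqslant0\}$. Then

$$\|z\|^2/4\beta^2\leqslant\psi(z)^2\leqslant\tfrac32\|z\|^2 .$$

Given $z_0,z_1\in G$, apply Proposition 2 with $z:=(z_1-z_0)/2$, $T:=G-(z_0+z_1)/2$ and $k=k_z$. We obtain $\zeta\in T$ such that $\Delta(V+2q)(z;\zeta)\leqslant0$. This is inequality (1) for the point $(z_0+z_1)/2+\zeta$ of $G$.

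(c) ⇒ (a). After scaling, we may assume $2\|z\|\leqslant\psi(z)\leqslant C\|z\|$. Let $R:=2(C+1)$, let $D$ be the open unit ball of $Z$, and define

$$\psi_w(z):=\psi(z)-[w,z],\qquad S(w):=\inf\{\psi_w(z)\mid q(z)=1,\ \|z\|\leqslant R\}.$$

The function $S$ is concave and $R$-Lipschitz on $Z$. For $w\in D$ we have $\psi_w(z)\geqslant\|z\|$. Since the minimum of $\|z\|$ on $\{q=1\}$ is $\sqrt2$, it follows that $\sqrt2\leqslant S<R$ on $D$, and that the constraint $\|z\|\leqslant R$ is redundant there. By homogeneity,

$$\psi_w(z)\geqslant S(w)\sqrt{q(z)}\qquad\text{if } w\in D,\ q(z)\geqslant0. \tag{6}$$

The main point is the following claim: *if $q(\omega)=-1$, then $r\mapsto S(w+r\omega)+r^2/R$ is concave on every interval on which $w+r\omega\in D$.*

A continuous function of one variable that is not concave has, after subtraction of a suitable affine function, an interior local minimum. So if the claim fails, there are $w\in D$, $\alpha\in\mathbb R$ and $r_0>0$ such that, with $S_0:=S(w)$,

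$$w+r\omega\in D,\qquad S(w+r\omega)\geqslant S_0+\alpha r-r^2/R>0\qquad\text{for } |r|\leqslant r_0 .$$

Together with (6), this gives

$$\psi_w(z)\geqslant(S_0+\alpha r-r^2/R)\sqrt{q(z)}+r[\omega,z]\qquad\text{if } q(z)\geqslant0,\ |r|\leqslant r_0. \tag{7}$$

Choose $p_i$ with $q(p_i)=1$, $\|p_i\|\leqslant R$ and $\psi_w(p_i)\to S_0$. The numbers $c_i:=[\omega,p_i]$ are bounded. By (7), each of their cluster points $c$ satisfies $r(\alpha+c)\leqslant r^2/R$ for $|r|\leqslant r_0$. Hence $c_i\to-\alpha$. Put

$$\omega_i:=\omega-\tfrac12c_ip_i,\qquad\mu_i:=1+c_i^2/4,\qquad\mu:=\lim\mu_i\geqslant1 .$$

Then

$$[\omega_i,p_i]=0,\qquad q(\omega_i)=-\mu_i,\qquad[\omega,\omega_i]=-2\mu_i .$$

The form $[\cdot,\cdot]$ is nondegenerate on the plane $P_i$ spanned by $p_i$ and $\omega_i$. Therefore $Z=P_i\oplus P_i^\perp$, where orthogonality refers to this form.

Consider a vector

$$z=s(p_i+h\omega_i)+l,\qquad s\geqslant0,\quad l\in P_i^\perp,\quad q(l)\geqslant0, \tag{8}$$

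with $|h|$ small. Since $\omega\in P_i$, inequality (7) with $r=-S_0h$ gives $\psi_w(z)\geqslant s\varphi_i(h)$, where

$$\varphi_i(h):=(S_0-\alpha S_0h-S_0^2h^2/R)\sqrt{1-\mu_ih^2}-S_0h(c_i-2\mu_ih).$$

On a neighborhood of $h=0$, the functions $\varphi_i$ converge uniformly to a function with expansion

$$S_0+S_0\big(\tfrac32\mu-S_0/R\big)h^2+O(|h|^3).$$

The coefficient of $h^2$ exceeds $S_0/2>\frac12$. Thus there are $\tau>0$ and $\delta_i\to0$ such that, for large $i$, we have $\mu_i\tau^2<1$ and

$$\psi_w(z)\geqslant s\,(S_0+\tfrac12h^2-\delta_i)\qquad\text{for all } z \text{ as in (8) with } |h|\leqslant\tau. \tag{9}$$

We test (1) on a graph with a corner. Let

$$\Lambda_i:=\{\lambda p_i+\tau(1-|\lambda|)^+\omega_i\mid\lambda\in\mathbb R\},$$

and let $L_i$ be maximal among the monotone subsets of $P_i^\perp$ that contain $0$. The set $\Lambda_i$ is monotone because $\mu_i\tau^2<1$. It is maximal in $P_i$, because any other point of $P_i$ differs from a point of $\Lambda_i$ by a nonzero multiple of $\omega_i$. Since $q$ is additive over $P_i\oplus P_i^\perp$, the set $G_i:=\Lambda_i+L_i$ is monotone. It is also maximal. Indeed, for $z\notin G_i$ we can choose a point of $G_i$ so that $q$ is nonpositive on both components of its difference with $z$, and negative on at least one.

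As $\pm p_i\in G_i$, property (1) furnishes

$$\zeta_i=\lambda_ip_i+\tau(1-|\lambda_i|)^+\omega_i+l_i,\qquad l_i\in L_i,$$

with $\psi(p_i+\zeta_i)^2+\psi(p_i-\zeta_i)^2\leqslant2\psi(p_i)^2$. Note that $q(\pm l_i)\geqslant0$. Name the two vectors $p_i\pm\zeta_i$ as $p_i'$ and $p_i''$, so that their $p_i$-coefficients are $1+|\lambda_i|$ and $1-|\lambda_i|$, respectively. Then $p_i'+p_i''=2p_i$, and

$$\psi(p_i')\leqslant\sqrt2\,\psi(p_i),\qquad\psi_w(p_i')+\psi_w(p_i'')\leqslant2\psi_w(p_i)=2S_0+o(1). \tag{10}$$

By (9),

$$\psi_w(p_i')\geqslant(1+|\lambda_i|)(S_0-\delta_i),$$

so (10) forces $\limsup|\lambda_i|\leqslant1$. When $|\lambda_i|\leqslant1$, (9) also gives

$$\psi_w(p_i'')\geqslant(1-|\lambda_i|)(S_0+\tfrac12\tau^2-\delta_i).$$

Adding these two bounds and using (10), we find that $|\lambda_i|\to1$. Hence $\psi_w(p_i')\geqslant2S_0-o(1)$, and so $\|p_i''\|\leqslant\psi_w(p_i'')\to0$. But then

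$$\psi(p_i')=\psi_w(p_i')+[w,2p_i-p_i'']\geqslant2\psi(p_i)-o(1).$$

Since $\psi(p_i)\geqslant2\sqrt2$, this contradicts the first inequality in (10). The claim is proved.

It remains to pass from $D$ to $Z$. The function

$$F(w):=\max\{0,\ 8R\|w\|-R-S(w)\}$$

is convex and $9R$-Lipschitz. It vanishes when $\|w\|\leqslant\frac18$ and is positive when $\frac14<\|w\|<1$. Hence

$$H(w):=R\sum_{j\in\mathbb Z}4^jF(2^{-j}w)$$

is convex, satisfies $0\leqslant H\leqslant144R^2\|\cdot\|^2$, and is therefore continuous.

Each $w\neq0$ has $\frac14<\|2^{-j}w\|<1$ for some $j$. If $q(\omega)=-1$, the claim applied to the $j$th term shows that $r\mapsto H(w+r\omega)-r^2$ is convex near $r=0$. This function is thus convex on $\mathbb R$ whenever the line $w+\mathbb R\omega$ misses the origin, and by continuity it is convex for all $w$. So $\Delta H(w;r\omega)\geqslant r^2=-q(r\omega)$, and Proposition 3 yields (a). ∎

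*Remark 6.* The equivalence is quantitative. Let $\beta$ be the best UMD constant, and let $K$ be the infimum of the ratios $C/c$ in Definition 4. The proof gives $K\leqslant\sqrt6\,\beta$, and $\beta\leqslant c_0K^2$ for an absolute constant $c_0$. Note also that condition (3) is symmetric: in a reflexive space, $b_z\leqslant a_z^*$ is equivalent to $a_z\leqslant b_z^*$. The same $V$, and the same gauge, therefore serve for $\partial f$ and for $\partial f^*$.

Repeated bisection turns midpoints into arcs. A small regularization of the kernels makes these arcs depend continuously on the graph. For maximal monotone sets we write $G^\nu\to G$ (*graph convergence*) if every point of $G$ is the norm limit of a sequence of points $z^\nu\in G^\nu$.

**THEOREM 7.** *Suppose $X$ is a UMD space with constant $\beta$. To each maximal monotone $G\subset Z$ and each pair $z_0,z_1\in G$ one can assign an absolutely continuous arc $\gamma:[0,1]\to G$ from $z_0$ to $z_1$ such that*

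$$\int_0^1\|\dot\gamma(t)-(z_1-z_0)\|^2\,dt\leqslant12\beta^2\,q(z_1-z_0). \tag{11}$$

*In particular, $\gamma$ has length at most $(1+\sqrt6\,\beta)\|z_1-z_0\|$. Moreover, if $G^\nu\to G$, $z_i^\nu\in G^\nu$ and $z_i^\nu\to z_i$ for $i=0,1$, then the assigned arcs $\gamma^\nu$ converge uniformly to $\gamma$.*

*Proof.* Let $V$ be as in Proposition 1, and let $|\cdot|\geqslant\|\cdot\|$ be an equivalent uniformly smooth norm on $Z$. The inf-convolution $\tilde V:=V\,\square\,|\cdot|^2$ is the square of a norm $N$, and

$$\|z\|^2/5\beta^2\leqslant\tilde V(z)\leqslant\|z\|^2/2\beta^2 .$$

By reflexivity the infimum is attained, say $\tilde V(z)=V(z')+|z-z'|^2$. Then $\Delta\tilde V(z;\cdot)$ is bounded above both by the second difference of $|\cdot|^2$ at $z-z'$ and by $\Delta V(z';\cdot)$. The first bound shows that $\tilde V$ is Fréchet differentiable; being convex, it has a norm continuous gradient. The second gives $\tilde b_z\leqslant b_{z'}\leqslant a_{z'}^*\leqslant\tilde a_z^*$. So $\tilde V$ satisfies (3), and from now on we call it $V$.

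Let $\phi$ be the square of an equivalent uniformly convex and uniformly smooth norm on $X$, scaled so that $\|\nabla\phi(\xi)\|_*\leqslant\frac12\|\xi\|$. Then

$$N(0,\nabla\phi(\xi))\leqslant N(\xi,\eta)\qquad\text{for all }(\xi,\eta)\in Z.$$

Fix numbers $\delta_n\in(0,1)$ with $\prod_{n\geqslant0}(1-\delta_n)^2\geqslant\frac56$.

Put $\bar z:=z_1-z_0$ and $\gamma_0(t):=z_0+t\bar z$. Suppose $\gamma_n$ is affine on each dyadic interval of length $2^{-n}$ and maps the endpoints of these intervals into $G$. Let $I$ be such an interval, $t$ its midpoint, and $z$ the value of $\dot\gamma_n-\bar z$ on $I$. By Proposition 2(i), there is $\zeta=(\xi,\eta)$ with

$$\zeta\in T:=2^{n+1}(G-\gamma_n(t)),\qquad-\eta=\nabla k(\xi),\qquad k:=k_z+\delta_n\phi. \tag{12}$$

It is unique because $k$ is strictly convex. We obtain $\gamma_{n+1}$ by inserting, for each $I$, the node $\gamma_{n+1}(t):=\gamma_n(t)+2^{-n-1}\zeta\in G$. On the two halves of $I$, the function $\dot\gamma_{n+1}-\bar z$ takes the values $z\pm\zeta$.

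Let $\zeta':=(\xi,-\nabla k_z(\xi))$ and $A:=\{\frac12V(z+\zeta)+\frac12V(z-\zeta)\}^{1/2}$. We have $q(\zeta)\leqslant q(\zeta')$ and $N(\zeta-\zeta')\leqslant\delta_nN(\zeta)\leqslant\delta_nA$. The triangle inequality and Proposition 2(ii) give

$$(1-\delta_n)^2A^2\leqslant V(z)+\Delta V(z;\zeta')\leqslant V(z)-2q(\zeta). \tag{13}$$

Set

$$I_n:=\int_0^1V(\dot\gamma_n-\bar z)\,dt,\qquad e_n:=\int_0^1q(\dot\gamma_n)\,dt .$$

Monotonicity of $G$ gives $e_n\geqslant0$, and $e_{n+1}-e_n$ is the average of $q(\zeta)$ over the intervals $I$. Averaging (13), we obtain

$$(1-\delta_n)^2(I_{n+1}+2e_{n+1})\leqslant I_n+2e_n .$$

As $I_0=0$ and $e_0=q(\bar z)$, it follows that $I_n\leqslant\frac{12}5q(\bar z)$. Thus every $\gamma_n$ satisfies (11).

The $\gamma_n$ are therefore equicontinuous, and at each dyadic point they are eventually constant. They converge uniformly to an arc $\gamma$, which lies in $G$ because $G$ is closed. Weak compactness of bounded sets in $L^2(0,1;Z)$ shows that $\gamma$ is absolutely continuous and satisfies (11). The length bound follows from $q(\bar z)\leqslant\frac12\|\bar z\|^2$.

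For the last assertion, the arcs $\gamma^\nu$ are equicontinuous by (11), so it suffices to prove convergence at dyadic points. We do this by induction on $n$. With the notation of (12), the induction hypothesis gives $z^\nu\to z$ and $T^\nu\to T$, and $k^\nu\to k$ uniformly on bounded sets. Choose $(\hat\xi^\nu,\hat\eta^\nu)\in T^\nu$ converging to $(\xi,\eta)$. Monotonicity of $T^\nu$ and convexity of $k^\nu$ give

$$k^\nu(\xi^\nu)+\langle\hat\eta^\nu,\xi^\nu\rangle\leqslant k^\nu(\hat\xi^\nu)+\langle\hat\eta^\nu,\hat\xi^\nu\rangle .$$

Since $k^\nu\geqslant\delta_n\phi$, the sequence $\xi^\nu$ is bounded. It is then a minimizing sequence for $k+\langle\eta,\cdot\rangle$. This function is uniformly convex on bounded sets and is minimized at $\xi$, so $\xi^\nu\to\xi$. Finally $\eta^\nu\to\eta$, by (12) and the continuity of $\nabla V$ and $\nabla\phi$. ∎

Fix $1<p<\infty$. As in [3], let $d^{\#}_{\lambda,\rho}(f,g)$ be the supremum of $|f^\#-g^\#|$ over $\|x\|\leqslant\rho$, $\|v\|_*\leqslant\rho$, where the approximates are those of (2).

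**COROLLARY 8.** *Suppose $X$ is a UMD space, $f\in\Gamma_0(X)$, and $v_i\in\partial f(x_i)$ for $i=0,1$. There is an arc $(x(t),v(t))$ in $\operatorname{gph}\partial f$ from $(x_0,v_0)$ to $(x_1,v_1)$ that satisfies (11), and*

$$f(x_1)-f(x_0)=\int_0^1\langle v,\dot x\rangle\,dt,\qquad f^*(v_1)-f^*(v_0)=\int_0^1\langle\dot v,x\rangle\,dt .$$

*If $f^\nu\in\Gamma_0(X)$ and $d^{\#}_{\lambda,\rho}(f^\nu,f)\to0$ for all $\lambda,\rho>0$, this arc is the uniform limit of arcs in $\operatorname{gph}\partial f^\nu$, each of which satisfies (11) for its own endpoints.*

*Proof.* Take the arc of Theorem 7. The first formula follows on summing

$$\langle v(s),x(t)-x(s)\rangle\leqslant f(x(t))-f(x(s))\leqslant\langle v(t),x(t)-x(s)\rangle$$

over partitions whose mesh tends to zero. The second follows in the same way. By [3, Theorem 8], convergence for all the distances $d^{\#}_{\lambda,\rho}$ implies Mosco convergence. In a reflexive space, Mosco convergence implies graph convergence of the subdifferentials [1, Theorem 3.66]. The last part of Theorem 7 now applies. ∎

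By Remark 6, the ratios $C/c$ of Minty gauges for $\ell_1^n$ cannot stay bounded as $n\to\infty$. We end by showing that the mere existence of short arcs is subject to no such obstruction in finite dimensions. The reason is that all the nodes can then be chosen at once.

**THEOREM 9.** *Suppose $X$ is a finite-dimensional normed space, $G\subset Z$ is maximal monotone, and $z_0,z_1\in G$. There is an absolutely continuous arc $\gamma:[0,1]\to G$ from $z_0$ to $z_1$ with*

$$\int_0^1\|\dot\gamma(t)-(z_1-z_0)\|^2\,dt\leqslant4\,q(z_1-z_0).$$

*Its length is at most $(1+\sqrt2)\|z_1-z_0\|$.*

*Proof.* By approximation of the norm and Ascoli's theorem, we may assume that $J:=\nabla(\frac12\|\cdot\|^2)$ exists and is continuous. Identify $X^*$ with $X$ through an auxiliary inner product, and let $J_s:=(1-s)\,\mathrm{Id}+\frac s2J$ for $0\leqslant s\leqslant1$.

Fix $n\geqslant2$ and put $\bar z:=z_1-z_0$. For nodes $p_0=z_0,p_1,\dots,p_n=z_1$ in $G$, let

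$$(\xi_i,\eta_i):=n(p_i-p_{i-1})-\bar z,\qquad i=1,\dots,n.$$

These vectors have sum zero. Consider the system

$$\eta_{i+1}+J_s\xi_{i+1}=\eta_i+J_s\xi_i,\qquad i=1,\dots,n-1. \tag{14}$$

Any solution satisfies $\eta_i=\frac1n\sum_jJ_s\xi_j-J_s\xi_i$. By monotonicity it also satisfies

$$0\leqslant\frac1n\sum_iq\big(\bar z+(\xi_i,\eta_i)\big)=q(\bar z)-\frac1n\sum_i\langle J_s\xi_i,\xi_i\rangle .$$

The solutions are thus bounded, uniformly in $s$.

By Minty's theorem, $(x,v)\mapsto x+v$ is a homeomorphism of $G$ onto $X$. In these coordinates, (14) is a continuous family of equations on $X^{n-1}$. For $s=0$ it is the discrete Dirichlet problem, an invertible affine system. Homotopy invariance of the Brouwer degree gives a solution for $s=1$. For this solution, the two relations above yield

$$\frac1n\sum_i\|\eta_i\|_*^2\leqslant\frac1n\sum_i\|\xi_i\|^2\leqslant2q(\bar z).$$

The polygonal arc that passes through $p_i$ at time $i/n$ therefore satisfies the required inequality. As $n\to\infty$, a subsequence of these arcs converges uniformly to an arc in $G$, and the inequality persists by weak lower semicontinuity. ∎

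*Remark 10.* Theorem 5 shows that UMD is necessary for a Minty gauge. It does not show that UMD is necessary for the conclusions of Theorem 7. Nor have we decided whether all maximal monotone graphs in an arbitrary reflexive space are connected by arcs of finite length. Finally, the sets $G_i$ used in the proof of (c) ⇒ (a) need not be subdifferential graphs, so that proof uses (1) for general maximal monotone operators.
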